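# Trading Time for Space in Concurrent Parameterized Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a concurrent parameterized game, Eve must reach a target without knowing how many opponents she has. The constraints of the arena, here finite unions of intervals, split the possible numbers of opponents into $m$ classes. Bertrand, Bouyer and Staquet compute Eve's winning region by iterating a predecessor operator on antichains, which may take space exponential in $m$.

We determine the price of saving memory for algorithms that derive winning positions with this operator and store them explicitly. Factors polynomial in the arena are ignored. With room for $2^{\sigma m}$ positions, $0<\sigma<1$, the optimal exponent of the worst-case running time is exactly $\tau(\sigma)$, an explicit entropy integral. With polynomial room, $m!$ steps suffice and $m!/2^{O(m)}$ are needed. These bounds are unconditional. For arbitrary algorithms we prove an implication: time $2^{o(m\log m)}$ in polynomial space would improve the running time of Savitch's algorithm on circuit-encoded graphs. Deterministic arenas, in contrast, can be solved in time $2^{O(m)}$ and polynomial space.

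## 1 Introduction

**Parameterized verification.** A system built from an unknown number of agents should be correct for every value of that number. A controller for such a system has to act on what it has learned so far. Verification algorithms therefore explore sets of possible parameter values, and these sets may be too numerous to store.

**Concurrent parameterized games.** The games of Bertrand, Bouyer and Majumdar [5] model this situation. Deciding the winner is PSPACE-complete, and the upper bound comes from a depth-first search (DFS) of an exponentially large *knowledge game*. Bertrand, Bouyer and Staquet [6] instead iterate an operator $\mathsf{Pred}$ on antichains of winning positions. Their experiments show a tension between the two methods. The antichains use more memory, while the DFS may repeat its work: it visits almost twenty million sub-games on one small benchmark. We ask how far the two methods can be reconciled, for instance by reordering the updates, caching, or discarding and recomputing parts of an antichain.

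**Contributions.** Constraints are finite unions of intervals, and $2^m$ denotes the size of the lattice of knowledge sets used in [6]. We formalize the algorithms just described as *derivations*. A derivation stores winning positions, gets all dominated positions for free, and adds new ones with $\mathsf{Pred}$.

Our main result, Theorem 3.8, is the exact worst-case trade-off for derivations. Let $h$ be the binary entropy function, with all logarithms in base 2. For $0<\sigma<1$, let $p\in(0,\frac12)$ satisfy $h(p)=\sigma$. With room for $2^{\sigma m}$ positions, the optimal time exponent is

$$\tau(\sigma)=\log\frac1p-\frac{\sigma}{\ln 2}\int_p^{1/2}\frac{dq}{q\,h(q)}.\tag{1}$$

The lower bound holds on explicit arenas with $O(m^2)$ vertices. The upper bound comes from a new algorithm, which can also list the whole antichain. With polynomial room, the number of steps is factorial in $m$, up to a factor $2^{O(m)}$.

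Derivations do not cover algorithms that compress families of positions, for example with decision diagrams. For arbitrary algorithms, we show that solving these games is equivalent, with the same $m$, to evaluating general recurrences over the subsets of an $m$-element set (Theorem 4.1). We deduce that time $2^{o(m\log m)}$ in polynomial space would speed up Savitch's algorithm on circuit-encoded graphs (Theorem 4.2). This obstacle disappears on deterministic arenas (Theorem 4.3).

**Related work.** The two ends of the trade-off are familiar from neighbouring models. Generalized reachability games with $m$ colours are solvable in time $2^m$ times a polynomial, and separately in polynomial space [9]. Almost-sure reachability in multi-environment MDPs has a polynomial-space DFS algorithm [17]. We know of no earlier lower bound relating time and space for these models or for ours. Our hard arena is a layered version of the flower game in [9], which is credited there to Chatterjee, Henzinger and Horn.

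Cutting a computation recursively into intervals is a classical method for pebble games [12], also used for resolution [3]. We combine it with the Kruskal–Katona theorem and match the resulting exponent. Covering arguments give trade-offs for permutation problems such as the travelling salesman problem [2, 7, 11]. Those algorithms use the fact that a solution is a single chain of subsets, which fails when an adversary chooses the chain.

Savitch's algorithm [16] has been used as a barrier for problems of bounded width [1, 14], and is optimal in a restricted model [8]. Our reduction borrows the write-once codes of Rivest and Shamir [15] and Berkowitz's way of negating inputs of fixed weight [4]. The algorithm for deterministic arenas adapts the divide-and-conquer method of Gurevich and Shelah [10].

## 2 Concurrent Parameterized Games

We write $[m]=\{1,\dots,m\}$, $K-i=K\setminus\{i\}$ and $K+i=K\cup\{i\}$. The notation $O^*$ hides factors polynomial in the input size.

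**Definition 2.1 (Parameterized arena [5, 6]).** An *arena* is a tuple $(V,\Sigma,\Delta)$ with finite sets $V$ of vertices and $\Sigma$ of actions, and a map $\Delta:V\times\Sigma\times\mathbb N_{>0}\to\mathcal P(V)$. Its *constraints* are the sets
$$\nabla(v,a,v')=\{\nu\mid v'\in\Delta(v,a,\nu)\},$$
given as finite unions of intervals. For each $v$ and $a$, the sets $\Delta(v,a,\nu)$ are either all empty or all non-empty. In the latter case, $a$ is *enabled* at $v$. The arena is *deterministic* if every $\Delta(v,a,\nu)$ has at most one element.

A *game* is an arena with a target vertex $t$. The number $\nu$ of opponents is fixed and hidden from Eve. At a vertex $v$, she chooses an enabled action $a$, and her adversary chooses the next vertex in $\Delta(v,a,\nu)$. To *solve* the game from $v_0$ is to decide whether one strategy of Eve reaches $t$ for all $\nu$ and all choices of the adversary.

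**Knowledge game.** A *position* is a pair $(v,K)$ with $K\subseteq\mathbb N_{>0}$. Its *successors* under $a$ are the positions $(v',K\cap\nabla(v,a,v'))$ for $v'\in V$. It is *trivial* if $v=t$ or $K=\emptyset$, and $\mathsf{Triv}$ is the set of trivial positions. Positions with the same vertex are ordered by inclusion, and $Y{\downarrow}$ is the downward closure of $Y$.

Let $\mathsf{Pred}(Z)$ be the set of positions with an enabled action whose successors all lie in $Z$. The set $\mathsf{Win}$ of *winning* positions is the least set that contains $\mathsf{Triv}$ and is closed under $\mathsf{Pred}$. The *rank* of a winning position is the stage at which it enters this fixed point.

**Theorem 2.2 ([5, 6]).** *The fixed point is reached in finitely many stages, and $\mathsf{Win}$ is the downward closure of a finite antichain $\mathsf W^\infty$. Eve wins from $v_0$ if and only if $(v_0,\mathbb N_{>0})\in\mathsf{Win}$.*

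An *atom* is a maximal set of integers that belong to the same constraints. The atoms can be computed in polynomial time from the interval endpoints. We identify them with $1,\dots,m$.

**Derivations.** The following model places no restriction on the order in which positions are computed or forgotten.

**Definition 2.3 (Derivation).** A *derivation* of *length* $T$ is a sequence of sets of positions $Y_0=\emptyset,Y_1,\dots,Y_T$. Each step $j\in[T]$ *produces* a position $y_j$ such that
$$y_j\in\mathsf{Pred}(\mathsf{Triv}\cup Y_{j-1}{\downarrow})\qquad\text{and}\qquad Y_j\subseteq Y_{j-1}\cup\{y_j\}.$$
The *width* is $\max_j|Y_j|$. The derivation *proves* the positions in $\mathsf{Triv}\cup Y_T{\downarrow}$.

By induction, every produced position is winning. Replacing each knowledge set by the union of the atoms it meets preserves both derivations and membership in $\mathsf{Win}$. From now on, we therefore take $K\subseteq[m]$.

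Both algorithms of [6] compute antichains with $\mathsf W^{i+1}\subseteq\mathsf W^i\cup\mathsf{Pred}(\mathsf W^i{\downarrow})$, so their runs give derivations. So does a DFS that solves sub-games by attractor computations, with or without a cache. The model charges nothing for losing positions or for choosing the next step.

**Example 2.4 (Layered flower).** For $m\ge2$, the game $\mathcal F_m$ has atoms $\{1\},\dots,\{m-1\},\mathbb N_{\ge m}$. Its vertices are $t$, $u_0,\dots,u_m$, and $v_{k,i}$ for $k,i\in[m]$.

- The vertices $t$ and $u_0$ only have self-loops.
- For $k\ge1$, the only action at $u_k$ leads to every $v_{k,i}$, on all atoms.
- At $v_{k,i}$, the action *go* leads to $t$ on atom $i$, and to $u_{k-1}$ on the other atoms.
- At $v_{k,i}$, the action *stop* leads to $u_0$ on atom $i$, and to $t$ on the other atoms. ⌟

**Lemma 2.5.** *In $\mathcal F_m$, the position $(u_k,K)$ is winning if and only if $|K|\le k$. The position $(v_{k,i},K)$ is winning if and only if $i\notin K$ or $|K|\le k$.*

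*Proof.* We use induction on $k$. The claim holds for $u_0$. At $(v_{k,i},K)$, *stop* wins exactly when $i\notin K$, and *go* wins exactly when $|K-i|\le k-1$. This gives the second claim. The first follows by taking the conjunction over all $i$. ∎

## 3 The time–space trade-off for derivations

Both bounds will be expressed through one object, called a schedule. We first construct schedules and estimate their cost. We then show that a schedule yields both a lower bound and an algorithm.

### 3.1 Schedules

The idea is to handle together all $k$-subsets of some $x$-element set of atoms. As $k$ decreases, $x$ must decrease too if such a batch is to fit in memory.

**Definition 3.1 (Schedule).** A *schedule* consists of integers $m=x_0\ge\dots\ge x_R$ and $k_0>\dots>k_R\ge1$ with $k_r\le x_r$. Put $a_r=\binom{x_r}{k_r}$ and, for $r<R$, $b_r=\binom{x_r}{k_{r+1}}$. Note that $b_r\ge a_{r+1}$. The *cost* of the schedule is
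$$\Gamma=a_R\prod_{r<R}\frac{b_r}{a_{r+1}}=a_0\prod_{r<R}\frac{b_r}{a_r}.$$

**Lemma 3.2.** *Let $0<\sigma<1$ and $\varepsilon>0$. There are an integer $R$ and rationals $\xi_r,\kappa_r$ such that, for all large $m$, the integers $x_r=\lfloor\xi_rm\rfloor$ and $k_r=\lfloor\kappa_rm\rfloor$ form a schedule with the following properties.*

1. *$a_r\ge2^{(\sigma-\varepsilon)m}$ for all $r$.*
2. *$\binom xk\le2^{(\sigma+\varepsilon)m}$ in each of three cases: $x=m$ and $k\ge k_0$; $x=x_r$ and $k_{r+1}\le k\le k_r$ for some $r<R$; $x=x_R$.*
3. *$\binom{x_r}{x_{r+1}}\le2^{\varepsilon m}$ for all $r<R$.*
4. *$2^{(\tau(\sigma)-\varepsilon)m}\le\Gamma\le2^{(\tau(\sigma)+\varepsilon)m}$.*

*Proof.* Let $g(\xi,\kappa)=\xi\,h(\kappa/\xi)$. This function is uniformly continuous on $0\le\kappa\le\xi\le1$ and smooth where $0<\kappa<\xi$. Uniformly in $k\le x\le m$,
$$\log\binom xk=m\,g(x/m,k/m)+O(\log m).$$
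Take $p$ as in (1). For $q\in[p,\frac12]$, put
$$\xi(q)=\frac{\sigma}{h(q)},\qquad\kappa(q)=(1-q)\,\xi(q).$$
Both functions are strictly decreasing, and $g(\xi(q),\kappa(q))=\sigma$. Let $p=q_0<\dots<q_R=\frac12$ be equally spaced, and set $\xi_r=\xi(q_r)$ and $\kappa_r=\kappa(q_r)$.

Property 1 is immediate. Consecutive points are at distance $O(1/R)$, and $g(\xi,\xi)=0$. For large $R$, this gives property 3 and the middle case of property 2. The other two cases follow from $\kappa_0=1-p>\frac12$ and $\xi_R=\sigma$.

As $m\to\infty$, the quantity $\frac1m\log\Gamma$ tends to
$$\sigma+\sum_{r<R}\bigl(g(\xi_r,\kappa_{r+1})-g(\xi_r,\kappa_r)\bigr).$$
At $(\xi(q),\kappa(q))$ we have $\partial g/\partial\kappa=-h'(q)$. The identity $h(q)+(1-q)h'(q)=-\log q$ gives $\kappa'(q)=\sigma\log q/h(q)^2$. Hence, as $R\to\infty$, the last display tends to
$$\sigma+\sigma\int_p^{1/2}\frac{h'(q)}{h(q)^2}\log\frac1q\,dq
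=\sigma+\sigma\left[-\frac{\log(1/q)}{h(q)}\right]_p^{1/2}-\frac{\sigma}{\ln2}\int_p^{1/2}\frac{dq}{q\,h(q)}=\tau(\sigma).$$

Fix $R$ so that all four properties hold with $\varepsilon/2$. By continuity, we may then replace the $\xi_r$ and $\kappa_r$ by nearby rationals, keeping $\xi_0=1$. ∎

### 3.2 The lower bound

The *shadow* of a family $A$ of $k$-sets is $\partial A=\{K-i\mid i\in K\in A\}$. We use Lovász's form of the Kruskal–Katona theorem [13, Exercise 13.31]: if $|A|=\binom zk$ for a real $z\ge k$, then $|\partial A|\ge\binom z{k-1}$. For an integer $x\ge k$ and $0<\theta\le1$, it yields
$$|A|\ge\theta\binom xk\quad\Longrightarrow\quad|\partial A|\ge\theta\binom x{k-1}.\tag{2}$$
This is clear if $z\ge x$. If $z<x$, then $\binom z{k-1}=\frac{k|A|}{z-k+1}\ge\frac{k|A|}{x-k+1}\ge\theta\binom x{k-1}$.

Fix a derivation of width at most $S$ that proves $(u_m,[m])$ in $\mathcal F_m$. For an interval $I$ of steps, let $A_k(I)$ be the family of $k$-sets $K$ such that $(u_k,K)$ is produced during $I$.

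**Lemma 3.3.** *For every interval $I$ and $2\le k\le m$, we have $|A_{k-1}(I)|\ge|\partial A_k(I)|-S$. If $I$ is the whole derivation, then $A_k(I)$ contains all $k$-subsets of $[m]$, for every $k\in[m]$.*

*Proof.* Let $i\in K$ and $|K|=k\ge2$. By Lemma 2.5, the positions $(u_k,K)$, $(v_{k,i},K)$ and $(u_{k-1},K-i)$ are maximal in $\mathsf{Win}$. They are also non-trivial. So each of them belongs to $\mathsf{Triv}\cup Y_j{\downarrow}$ only if it belongs to $Y_j$.

It follows that producing $(u_k,K)$ requires $(v_{k,i},K)$ to be stored. Since *stop* loses at $(v_{k,i},K)$, producing that position requires $(u_{k-1},K-i)$ to be stored.

Let $Y$ be the set stored just before $I$, and let $K\in A_k(I)$. Then either $K-i\in A_{k-1}(I)$, or $Y$ contains one of $(v_{k,i},K)$ and $(u_{k-1},K-i)$. Either position determines $K-i$. Thus at most $|Y|\le S$ members of $\partial A_k(I)$ lie outside $A_{k-1}(I)$.

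For the whole derivation, $Y=\emptyset$ and $[m]\in A_m(I)$. The second claim follows by downward induction. ∎

**Proposition 3.4.** *If a schedule satisfies $a_r\ge2mS$ for all $r$, then the derivation has length at least $\Gamma/(2\cdot4^R)$.*

*Proof.* Put $\theta_k=(m+k)/(2m)\in[\frac12,1]$. Call an interval $I$ *$r$-rich* if $|A_{k_r}(I)|\ge\theta_{k_r}a_r$. The whole derivation is $0$-rich by Lemma 3.3.

Let $I$ be $r$-rich, with $r<R$. We show by downward induction that
$$|A_k(I)|\ge\theta_k\binom{x_r}{k}\qquad\text{for }k_r\ge k\ge k_{r+1}.$$
By unimodality, every binomial coefficient in this range is at least $\min(a_r,b_r)\ge2mS$. So, for $k>k_{r+1}$, Lemma 3.3 and (2) give
$$|A_{k-1}(I)|\ge\theta_k\binom{x_r}{k-1}-S\ge\theta_{k-1}\binom{x_r}{k-1}.$$

Write $\theta=\theta_{k_{r+1}}$. We have shown that $|A_{k_{r+1}}(I)|\ge\theta b_r$. Scan $I$, and cut it each time $\lceil\theta a_{r+1}\rceil$ further members of $A_{k_{r+1}}(I)$ have appeared for the first time in $I$. Each completed piece is $(r+1)$-rich.

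There is at least one such piece, since $b_r\ge a_{r+1}$. There are also at least $\lfloor b_r/(2a_{r+1})\rfloor$, since $\lceil\theta a_{r+1}\rceil\le2\theta a_{r+1}$. Hence there are at least $b_r/(4a_{r+1})$.

Iterating, we find at least $4^{-R}\prod_{r<R}b_r/a_{r+1}$ disjoint $R$-rich intervals. Each contains at least $a_R/2$ steps. ∎

### 3.3 A matching algorithm

We return to arbitrary games. One move may eliminate many atoms, but we can organize the computation so that $K$ depends only on the sets $K-i$.

Let $\mathcal C$ consist of the constraints and the set $[m]$. The *table* $X(K)$ records, for each $v\in V$ and $C\in\mathcal C$, whether $(v,K\cap C)$ is winning. It has polynomial size.

**Lemma 3.5.** *The table $X(K)$ can be computed in polynomial time from $K$ and the tables $X(K-i)$ for $i\in K$. Its non-trivial winning positions are either copied from these tables or produced by derivation steps.*

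*Proof.* If $K=\emptyset$, all entries are trivial. If $K\not\subseteq C$, choose $i\in K\setminus C$. Then $K\cap C=(K-i)\cap C$, so the entries for $C$ can be copied from $X(K-i)$.

It remains to decide the positions $(v,K)$. Each of their successors is either already decided or again of the form $(v',K)$. Mark the trivial positions and the copied winning ones. Then repeatedly mark any $(v,K)$ with an enabled action whose successors are all marked. Each such marking is a derivation step. By induction on rank, every winning $(v,K)$ is eventually marked. ∎

**Proposition 3.6.** *Let $0<\sigma<1$ and $\varepsilon>0$. The table $X([m])$ can be computed in time $O^*(2^{(\tau(\sigma)+5\varepsilon)m})$ and space $O^*(2^{(\sigma+\varepsilon)m})$. The winning positions in the stored tables form a derivation with the same bounds on length and width.*

*Proof.* We may assume that $m$ is large, and we use the schedule of Lemma 3.2.

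*Covers.* Let $r<R$ and $|U|=x_r$. A *cover* of $U$ is a family of $x_{r+1}$-subsets of $U$ such that every $k_{r+1}$-subset of $U$ lies in one of them. A uniformly random $x_{r+1}$-subset contains a given $k_{r+1}$-subset with probability $\rho=a_{r+1}/b_r$. A greedy choice therefore covers at least a fraction $\rho$ of the sets still uncovered. After $\lceil m/\rho\rceil$ choices, at most $2^me^{-m}<1$ sets remain. So the greedy cover has at most $2m\,b_r/a_{r+1}$ members.

*The procedure.* For $|U|=x_r$, the call $\mathrm{Batch}(r,U)$ returns the tables of all $k_r$-subsets of $U$.

- If $r=R$, compute the tables of all subsets of $U$ of size at most $k_R$, in order of increasing size.
- If $r<R$, build the greedy cover of $U$ and call $\mathrm{Batch}(r+1,U')$ for each member $U'$, keeping one copy of each returned table. This gives the tables of all $k_{r+1}$-subsets of $U$. Then compute those of sizes $k_{r+1}+1,\dots,k_r$.

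The main program calls $\mathrm{Batch}(0,[m])$ and then computes the tables of sizes $k_0+1,\dots,m$. Every table is computed by Lemma 3.5. This proves correctness and the claim about derivations.

*Complexity.* The recursion depth is constant, so properties 2 and 3 of Lemma 3.2 give the space bound.

A greedy cover takes at most $2^{\varepsilon m}$ rounds. Each round compares at most $2^{\varepsilon m}$ candidates with at most $2^{(\sigma+\varepsilon)m}$ sets. The work in one call, excluding its recursive calls, is thus $O^*(2^{(\sigma+3\varepsilon)m})$. The number of calls at any depth is at most
$$(2m)^R\prod_{r<R}\frac{b_r}{a_{r+1}}=(2m)^R\,\frac{\Gamma}{a_R}\le(2m)^R\,2^{(\tau(\sigma)-\sigma+2\varepsilon)m}.$$
Multiplying the two estimates gives the time bound. ∎

**Corollary 3.7.** *Within the same time and working space, one can list $\mathsf W^\infty$ without repetition.*

*Proof.* Extend the table of $K$ with the tables $X(K+j)$ for $j\notin K$. The extended table can still be computed from those of the sets $K-i$, because $X(K+j)$ needs only $X(K)$ and the tables $X((K-i)+j)$. It shows which positions $(v,K)$ are maximal in $\mathsf{Win}$.

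Sets of size greater than $k_0$ are handled once, by the main program. Every other set $K$ is computed in a canonical call. To find it, start from $\mathrm{Batch}(0,[m])$ and, while $r<R$ and $|K|\le k_{r+1}$, descend to the first member of the cover that contains $K$. Print the maximal positions $(v,K)$ only in that call. The covers are on the stack, so this test costs $O^*(2^{\varepsilon m})$ per table. ∎

### 3.4 The exact trade-off

We can now state the main result.

**Theorem 3.8.** *Let $0<\sigma<1$, let $\delta>0$, and let $c$ be a positive integer.*

1. *Games with $m$ atoms can be solved, and $\mathsf W^\infty$ can be listed, in space $O^*(2^{\sigma m})$ and time $O^*(2^{(\tau(\sigma)+\delta)m})$. Every winning position $(v,[m])$ has a derivation with these bounds on width and length.*
2. *For large $m$, every derivation of $(u_m,[m])$ in $\mathcal F_m$ of width at most $2^{\sigma m}m^c$ has length at least $2^{(\tau(\sigma)-\delta)m}$.*
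3. *Games can be solved in polynomial space and time $O^*(m!)$, by a derivation of polynomial width. Every derivation of $(u_m,[m])$ in $\mathcal F_m$ of width at most $m^c$ has length at least $m!/2^{O(m)}$, where the implied constant depends on $c$.*

*Proof.* The function $\tau$ is continuous. For item 1, apply Proposition 3.6 and Corollary 3.7 with $\sigma'$ slightly below $\sigma$ and a small $\varepsilon\le\sigma-\sigma'$. For item 2, apply Lemma 3.2 with $\sigma'$ slightly above $\sigma$ and a small $\varepsilon<\sigma'-\sigma$, and then use Proposition 3.4.

For item 3, evaluate $X([m])$ recursively by Lemma 3.5. This makes $\sum_{k\le m}m!/k!\le e\cdot m!$ calls and stores $O(m^2)$ tables.

For the lower bound, put $j=c+2$, $x_r=m-r$ and $k_r=m-j-r$, stopping at $k_R=\lceil m/\log m\rceil$. For large $m$ we have $a_r\ge(k_R/j)^j\ge2m^{c+1}$. Also $b_r/a_r=k_r/(j+1)$. Since $k_R!=2^{O(m)}$, Proposition 3.4 gives length at least
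$$\frac{(m-j)!}{2\cdot4^m\,(j+1)^m\,k_R!}=\frac{m!}{2^{O(m)}}.\qquad∎$$

**Example 3.9.** Some approximate values of the optimal curve are:

| $p$ | 0.3 | 0.2 | 0.1 | 0.05 | 0.025 |
|---|---|---|---|---|---|
| Space | $1.84^m$ | $1.65^m$ | $1.38^m$ | $1.22^m$ | $1.12^m$ |
| Time | $2.08^m$ | $2.36^m$ | $3.51^m$ | $6.11^m$ | $11.6^m$ |

The first savings in space are cheap. As $p\to0$, however, l'Hôpital's rule gives $2^{\tau(\sigma)}\sim1/(ep)$. In particular, derivations of $(u_m,[m])$ cannot have both width $2^{o(m)}$ and length $2^{O(m)}$. ⌟

## 4 Beyond derivations

The winning region of $\mathcal F_m$ has a short description, which a different kind of algorithm might discover. We now show that any general method must handle much more than this example.

### 4.1 Games evaluate all subset recurrences

A *subset recurrence* over $[m]$ is given by a Boolean circuit $F$ with $m+mw$ inputs and $w$ outputs. It defines $f:\mathcal P([m])\to\{0,1\}^w$ by
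$$f(K)=F(K,z_1,\dots,z_m),\qquad z_i=\begin{cases}f(K-i)&\text{if }i\in K,\\0^w&\text{otherwise.}\end{cases}$$
To *evaluate* it is to compute the first bit of $f([m])$.

**Theorem 4.1.** *Solving games with $m\ge2$ atoms and evaluating subset recurrences over $[m]$ reduce to each other in polynomial time, with the same $m$. The arenas produced are acyclic apart from two sinks, and each constraint has at most two intervals.*

*Proof.* Lemma 3.5 turns a game into a recurrence.

Conversely, assume that $F$ uses only NAND gates, and let $o_1,\dots,o_w$ be its outputs. We extend $\mathcal F_m$ with a vertex $\langle k,g,c\rangle$ for each $k\in[m]$, each gate or input $g$, and each $c\in\{0,1\}$. The construction maintains the following invariant.

> For $|K|=k$, the position $(\langle k,g,c\rangle,K)$ is winning if and only if $g$ has value $c$ in the computation of $f(K)$.

A vertex expresses a disjunction by having one action per successor. It expresses a conjunction by having one action that leads to all its successors. In both cases the edges carry all atoms. Since $K\neq\emptyset$, the vertices $t$ and $u_0$ express true and false.

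*Gates.* If $g$ is the NAND of $g'$ and $g''$, put
$$\langle k,g,1\rangle=\langle k,g',0\rangle\vee\langle k,g'',0\rangle,\qquad\langle k,g,0\rangle=\langle k,g',1\rangle\wedge\langle k,g'',1\rangle.$$

*Membership inputs.* Let $e_i$ be the input that states $i\in K$. The vertex $\langle k,e_i,0\rangle$ is a copy of $v_{k,i}$ with only the action *stop*, so it wins exactly when $i\notin K$. The vertex $\langle k,e_i,1\rangle$ is a copy with only the action *go*. By Lemma 2.5 it wins exactly when $|K-i|\le k-1$, which for $|K|=k$ means $i\in K$.

*Recursive inputs.* Let $g$ be bit $\ell$ of $z_i$. For $k\ge2$, let $n_c$ be a new vertex whose only action leads to $t$ on atom $i$, and to $\langle k-1,o_\ell,c\rangle$ on the other atoms. For $k=1$, compute $f(\emptyset)$ directly, and let $n_c$ be $t$ if its bit $\ell$ equals $c$, and $u_0$ otherwise. When $i\in K$ and $|K|=k$, the position $(n_c,K)$ wins exactly when bit $\ell$ of $f(K-i)$ equals $c$. Put
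$$\langle k,g,1\rangle=\langle k,e_i,1\rangle\wedge n_1,\qquad\langle k,g,0\rangle=\langle k,e_i,0\rangle\vee n_0.$$

The invariant follows by induction on $k$ and then along the circuit. The initial vertex is $\langle m,o_1,1\rangle$. ∎

### 4.2 A barrier for polynomial space

In *succinct reachability*, a circuit of any size describes the edges of a directed graph on $\{0,1\}^n$, and one asks whether a given node can reach another. Savitch's algorithm solves this in polynomial space and time $O^*(2^{O(n^2)})$. We know of no polynomial-space algorithm with exponent $o(n^2)$.

Savitch's recursion guesses $\Theta(n^2)$ bits along a branch. The point of the next reduction is that each eliminated atom can carry $\Theta(\log n)$ of these bits.

**Theorem 4.2.** *Succinct reachability reduces in polynomial time to solving a game with $m=O(n^2/\log n)$ atoms. Hence, if games can be solved in polynomial space and time $O^*(2^{o(m\log m)})$, then succinct reachability can be solved in polynomial space and time $O^*(2^{o(n^2)})$.*

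*Proof.* By Theorem 4.1, it suffices to construct a subset recurrence.

*Savitch's recursion.* Let $N=2n$. We define predicates $\gamma_0,\dots,\gamma_N$ on triples of nodes $\omega=(x,y,z)$.

- $\gamma_{2r}(\omega)$ says that the distance from $x$ to $z$ is at most $2^r$.
- $\gamma_{2r+1}(\omega)$ says that the distance from $x$ to $y$, or from $y$ to $z$, exceeds $2^r$.

For $j\ge1$,
$$\gamma_j(\omega)\iff\exists\omega'\,\bigl(C_j(\omega,\omega')\wedge\neg\gamma_{j-1}(\omega')\bigr).\tag{3}$$
Here $C_j$ says that the first and last components of $\omega'$ are $(x,z)$ if $j$ is even, and are $(x,y)$ or $(y,z)$ if $j$ is odd. Both $C_j$ and $\gamma_0$ have polynomial-size circuits. We must compute $\gamma_N(\omega^*)$, where the first and last components of $\omega^*$ are the two given nodes.

*Rewritable blocks.* Let $B$ be the least power of two with $B\ge4N$, and let $d=\lceil3n/\log B\rceil$. The ground set consists of two *banks*, numbered $0$ and $1$, of $d$ *blocks* each. Every block is a copy of $\mathbb Z_B$. Thus $m=2dB=O(n^2/\log n)$.

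The *content* of a block in $K$ is the sum, modulo $B$, of its elements outside $K$. Write the contents of bank $j\bmod2$ in binary, keep the first $3n$ bits, and take the bitwise exclusive or with $\omega^*$. Call the resulting triple $\omega_j(K)$. Then $\omega_0([m])=\omega^*$.

Suppose that a block has lost at most $2(N-1)$ elements. We can add any $\alpha\in\mathbb Z_B$ to its content by removing two distinct remaining elements $i$ and $\alpha-i$. Indeed, at most $4(N-1)$ values of $i$ make one of these two elements unavailable, and at most two satisfy $2i=\alpha$. Together these are fewer than $B$ values.

For $j\in[N]$, let *round* $j$ remove two elements from each block of bank $j\bmod2$, one element at a time, visiting the blocks in a fixed order. Round $j$ can give $\omega_j$ any value, and it leaves $\omega_{j-1}$ unchanged. Let $D_1,\dots,D_{2dN}$ be the blocks used by the successive removals.

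*The recurrence.* For a set $K$, put $\ell=m-|K|$ and
$$s(K)=\begin{cases}\bigvee_{i\in K\cap D_{\ell+1}}f(K-i)&\text{if }\ell<2dN,\\ \gamma_0(\omega_N(K))&\text{otherwise.}\end{cases}$$
If $\ell=2dj$ for some $j\in[N]$, let
$$f(K)=C_{N-j+1}\bigl(\omega_{j-1}(K),\omega_j(K)\bigr)\wedge\neg s(K).$$
Otherwise let $f(K)=s(K)$. This is a subset recurrence with $w=1$, and its circuit can be built in polynomial time.

We claim that $s(K)=\gamma_{N-j}(\omega_j(K))$ whenever $K$ results from the first $j$ rounds. For $j=N$ this is the definition. For $j<N$, unfolding the recurrence shows that $s(K)$ is the disjunction of $f(K')$ over all outcomes $K'$ of round $j+1$. These outcomes satisfy $\omega_j(K')=\omega_j(K)$, and $\omega_{j+1}(K')$ ranges over all triples. The claim follows from (3) by downward induction.

In particular, $f([m])=\gamma_N(\omega^*)$. The last assertion of the theorem holds because $m\log m=O(n^2)$. ∎

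The same implication holds for generalized reachability games with $m$ colours. Subdivide each edge with a vertex coloured by the atoms that the edge excludes, and give $t$ all colours. Seeing every colour then means reaching a trivial position.

### 4.3 Deterministic arenas

The arenas above are non-deterministic. In a deterministic arena, the successors under an action have disjoint knowledge sets, and this allows divide and conquer.

**Theorem 4.3.** *Games on deterministic arenas with $m$ atoms can be solved in polynomial space and time $O^*(2^{O(m)})$.*

*Proof.* We compute $D(K)=\{v\mid(v,K)\in\mathsf{Win}\}$ recursively, with $D(\emptyset)=V$. Let $k=|K|\ge1$. Call $L\subseteq K$ *large* if $|L|>k/2$, and *small* otherwise. By determinism, each action at $(v,L)$ has at most one successor with a large knowledge set.

Call an enabled action *safe* at $(v,L)$ if all its successors with small knowledge sets are winning. Form a graph on the positions $(v,L)$ with $L$ large. Each safe action gives an arc to its large successor, if it has one. A node $(v,L)$ is *final* if $v=t$ or some safe action has no large successor.

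A node is winning if and only if it can reach a final node. One direction follows from closure under $\mathsf{Pred}$, and the other by induction on rank.

A *query* for $L$ returns the final nodes in $V\times\{L\}$ and all arcs starting in $V\times\{L\}$. To answer it, call $D(J)$ for every small $J\subseteq L$, and keep the result only when $J=L\cap C$ for some constraint $C$. This takes at most $2^k$ recursive calls and polynomial extra space.

For large sets $L'\subseteq L$, let $E(L,L')$ and $P(L,L')$ be the relations on $V$ that describe arcs and paths, respectively, from $V\times\{L\}$ to $V\times\{L'\}$. Knowledge never grows, so $P(L,L)$ needs only one query. If $d=|L\setminus L'|\ge1$, cut a path at the first arc after which more than $d/2$ atoms have been lost. Composing relations from left to right, we get
$$P(L,L')=\bigcup_{M,M'}P(L,M)\,E(M,M')\,P(M',L'),$$
where $L\supseteq M\supsetneq M'\supseteq L'$, $|L\setminus M|\le d/2$ and $|M'\setminus L'|\le d/2$.

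There are at most $3^d$ such pairs. The number $Q(d)$ of queries needed for a difference of at most $d$ atoms satisfies $Q(d)\le3^d(2Q(\lfloor d/2\rfloor)+1)$. Hence $Q(d)=2^{O(d)}$.

We obtain $D(K)$ by computing $P(K,L')$ and querying $L'$, for every large $L'$ in turn. For an absolute constant $\lambda$, this takes at most $\lambda^k$ calls of $D$ on sets of size at most $k/2$, and $O^*(\lambda^k)$ other work. The total time is $O^*(\lambda^{m+m/2+\cdots})=O^*(\lambda^{2m})$. The two nested recursions have combined depth $O(\log^2m)$, and each frame has polynomial size. ∎

## 5 Conclusion

For algorithms that store winning positions explicitly and extend them with the predecessor operator of [6], formula (1) gives the exact worst-case price of saving memory. No order of updates or caching policy improves on it, and polynomial memory forces a factorial number of steps, up to a single-exponential factor.

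For arbitrary algorithms our result is a reduction, not an unconditional bound: time $2^{o(m\log m)}$ in polynomial space would improve on Savitch's algorithm for circuit-encoded graphs. It remains open whether an algorithm outside the derivation model can beat $\tau(\sigma)$. By Theorem 4.1, it would have to do so for every subset recurrence.
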